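# On Selective Policy Improvement with One Bottleneck and the Limits of the Newton Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Madani proved that policy iteration takes $O(n^2\log nW)$ iterations on total reward Markov decision processes (MDPs) in which all cycles pass through one bottleneck state. Here $n$ is the number of states and $W$ bounds the integers in the input. We show that the algorithm in this theorem can hardly be relaxed, and that the bound can hardly be lowered.

With one bottleneck, two actions per state and numbers of polynomial length, Dantzig's rule and the greatest improvement rule can take $2^{\Omega(n)}$ iterations. So can policy iteration that ignores gains below a fixed fraction of the largest. All three are polynomial on acyclic MDPs. If policy iteration postpones only its $s$ smallest gains, it can take $(\Omega(n/s))^{s+1}$ iterations. When actions have at most three successors, it takes at most $(O(n^2\log W))^{s+1}$, so it is polynomial exactly when $s$ is bounded. Finally, for $W\ge n^7$ and an unrestricted number of actions, policy iteration itself can take $\Omega(n^2\log W/\log n)$ iterations.

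**Keywords:** Markov decision processes, policy iteration, simplex method, Newton's method, lower bounds

## 1 Introduction

A policy improvement algorithm solves an MDP by repeatedly evaluating a policy and changing the action at some of the states that can be improved. Policy iteration (PI) changes all of them. A selective algorithm changes only the most promising ones, as the simplex method does with Dantzig's rule or the greatest improvement rule. Both kinds are exponential in general [MC94; Fea10], so it is natural to ask how much cyclic structure each can tolerate.

Madani [Mad02] studied the first case beyond acyclic graphs. In an *adag* (almost a directed acyclic graph), one bottleneck vertex meets every cycle. He showed that any $n$ iterations of PI on an adag accomplish a step of Newton's method, and derived a bound of $O(n^2\log nW)$ iterations. He noted that the argument covers some other improvement schedules, and he expected that the bound could be lowered. This paper examines both directions.

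Our main result is that a single bottleneck defeats greedy selection. We construct adags on which an algorithm takes exponentially many iterations whenever it avoids negligible switches. A switch is negligible if another available switch is better, by a prescribed factor, both in immediate gain and in the resulting increase of total value. The algorithm may use memory, randomization and simultaneous switches. For any fixed factor, all such algorithms are polynomial on acyclic graphs.

The same construction measures how much selection PI can afford. Postponing the $s$ smallest gains in each iteration is harmless on acyclic graphs. On adags we prove upper and lower bounds that both have exponent $s+1$. A second construction shows that Madani's iteration bound, as a function of $n$ and $W$, is within a factor $O(\log n)$ of the truth once $W\ge n^7$.

The closest earlier lower bounds are those of Melekopoglou and Condon [MC94] and of Disser and Mosis [DM23]. The latter give one family that defeats Dantzig's rule, Bland's rule, the greatest improvement rule and all their combinations. Fearnley and Savani [FS15] show that Dantzig's rule can evaluate circuits, and Disser et al. [DLMM25] treat single-switch rules based on rankings. Bland's rule follows a numbering chosen by the adversary, and the instance for it in [DM23] already has just one bottleneck. To control rules that look at gains, however, the constructions in [MC94; FS15; DM23] attach small cycles to the individual decision vertices, which an adag forbids. We know of no earlier superpolynomial lower bound for these rules on adags.

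On deterministic MDPs the comparison goes the other way: Dantzig's rule is strongly polynomial [PY15] and PI is exponential [ZY26].

We borrow several ideas. Vertices serve as circuit gates in [FS15], and paths that switch one vertex at a time are the deceleration lanes of [Fri09; Fea10]. A large improvement is placed behind a small one in [DM23]. Writing a piecewise linear circuit as a difference of monotone circuits is standard (see [ZNL18]). Our new device is to store an entire counter in the digits of one number, the value of the bottleneck.

Section 2 gives the definitions. Section 3 extends the Newton analysis to postponed switches, and Section 4 proves the lower bounds.

## 2 Preliminaries

An MDP has vertices (states) $1,\dots,n$ and an absorbing vertex $0$ of value zero. Each other vertex has a finite set of edges (actions). An edge $e$ has a reward $r_e$ and leads to vertex $w$ with probability $Pr(e,w)$. All numbers are rational, with numerators and denominators of magnitude at most $W\ge2$. In an MDP(3), every edge has at most two successors.

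A policy $P$ chooses one edge at each vertex. We assume that every policy reaches vertex $0$ with probability one, and we write $V_P(v)$ for the expected total reward from $v$. The aim is to maximize these values.

The MDP is an *adag* if every edge of each vertex $v$ leads only to vertices below $v$ or to the *bottleneck* $b=n$. It is *acyclic* if, in addition, no edge leads to $b$.

### 2.1 Policy Improvement

The *gain* of $v$ under $P$ is
$$\gamma(v)=\max_e\Big(r_e+\sum_w Pr(e,w)V_P(w)\Big)-V_P(v),$$
where $e$ ranges over the edges of $v$. The vertex is *improvable* if $\gamma(v)>0$. To *switch* it is to give it a maximizing edge, chosen by a fixed tie-breaking order. Its *improvement* $\Delta(v)$ is the increase in the sum of all values when it alone is switched.

A *run* switches a nonempty set of improvable vertices in each iteration until none remain. No value decreases, and the value of each switched vertex rises by at least its gain [Put94]. Hence $\Delta(v)\ge\gamma(v)$, and every run is finite and ends at an optimal policy. We consider two kinds of runs.

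* For $0<\eta\le1$, a run is **$\eta$-greedy** if it never switches a vertex $v$ while some improvable $w$ satisfies both $\gamma(v)<\eta\gamma(w)$ and $\Delta(v)<\eta\Delta(w)$. Examples are Dantzig's rule (largest $\gamma$), the greatest improvement rule (largest $\Delta$), and PI restricted to gains of at least $\eta$ times the largest.
* When $k$ vertices are improvable, **$\mathrm{PI}_s$** switches the $\max(1,k-s)$ of largest gain. Thus $\mathrm{PI}_0$ is PI and $\mathrm{PI}_n$ is Dantzig's rule.

The contraction argument of Ye [Ye11] handles the acyclic case.

**Lemma 2.1** *On an acyclic MDP, each iteration of an $\eta$-greedy run multiplies the gap $\sum_v(V^*(v)-V_P(v))$ to the optimal values by at most $1-\eta/n^3$. The same holds for every $\mathrm{PI}_s$, with $\eta=1$.*

*Proof.* Let $\gamma^*$ be the largest gain. No trajectory repeats a vertex, so the gap is at most $n^2\gamma^*$, and $\Delta(v)\le n\gamma(v)$. Some switched vertex has $\gamma(v)\ge\eta\gamma^*$ or $\Delta(v)\ge\eta\gamma^*$. In either case its value rises by at least $\eta\gamma^*/n$. ∎

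The gap is a rational number of polynomial length, so these runs are polynomial for fixed $\eta$.

### 2.2 Offsets

In an adag, let $x=V_P(b)$, and call $G(v)=V_P(v)-x$ the *offset* of $v$. Then $G(0)=-x$ and $G(b)=0$.

We describe an edge by an expression $c+\sum_w a_wG(w)$ with $a_w\ge0$ and $\sum_w a_w\le1$. This edge has reward $c$, leads to $w$ with probability $a_w$, and leads to $b$ with the remaining probability. The offset of a vertex equals the value of its chosen expression. Its gain is the amount by which its best expression exceeds the chosen one.

## 3 Postponed Switches and Newton's Method

We first adapt the argument of [Mad02] to runs that leave some improvable vertices alone. In this section, every edge has at most three successors.

Let $f_{u,P}(x)$ be the expected reward from $u$ under $P$ when the next arrival at $b$ stops the process and pays $x$. This function is affine in $x$, and $V_P(u)=f_{u,P}(x_P)$, where $x_P=V_P(b)$. If an iteration leads from $P$ to $P'$, induction on $u$ gives
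$$f_{u,P'}(x_P)\ge V_P(u),\quad\text{and}\quad f_{u,P'}(x_P)\ge V_P(u)+\gamma(u)\ \text{ if $u$ is switched.}\tag{1}$$

Fix a time in the run, and let $x_0$ be the value of $b$ at that time. For each $x$, backward induction gives a policy that maximizes all the $f_{u,P}(x)$ simultaneously. There are finitely many policies, so one policy $P_h$ does this both at $x_0$ and at some $x^-<x_0$. From this time on, call $u$ *ahead* under $P$ if $V_P(u)\ge f_{u,P_h}(x_P)$.

**Lemma 3.1** *A vertex that is ahead stays ahead. The lowest vertex that is not ahead is improvable, and it is ahead after being switched.*

*Proof.* Let an iteration lead from $P$ to $P'$. The affine function $f_{u,P'}-f_{u,P_h}$ is nonpositive at $x^-$. If it is nonnegative at $x_P>x^-$, it is therefore nonnegative at $x_{P'}\ge x_P$, and $u$ is ahead under $P'$. By (1), this happens whenever $u$ is ahead under $P$.

If $u$ is the lowest vertex not ahead, its edge in $P_h$ shows that $V_P(u)+\gamma(u)\ge f_{u,P_h}(x_P)>V_P(u)$. So $u$ is improvable, and (1) applies again if it is switched. ∎

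**Theorem 3.2** *There is a constant $C$ such that, on adags with at most three successors per edge, a run that leaves at most $s$ improvable vertices unswitched in each iteration has at most $(Cn^2\log W)^{s+1}$ iterations.*

*Proof.* Divide the run into epochs. Each begins with a choice of $x_0$ and $P_h$ as above, and ends when every vertex is ahead. Put $g=f_{b,P_h}(x_0)-x_0\ge0$, and let $\lambda>0$ be one minus the slope of $f_{b,P_h}$.

If $g=0$, then $P_h$ is optimal and the run ends with this epoch. Otherwise the next epoch starts at a value $x_0'\ge x_0+g/\lambda$, because $b$ is ahead. Since $P_h$ is best at $x_0$, the quantities $g',\lambda'$ of the next epoch satisfy
$$g\ge g'+\lambda'(x_0'-x_0)\ge g'+\lambda'g/\lambda .$$
This is Radzik's inequality $g'/g+\lambda'/\lambda\le1$ [Rad92], and it implies $g'\lambda'\le g\lambda/4$.

The coefficients of any $f_{b,P}$ have magnitude at most $nW$ and a common denominator of at most $W^{4n}$. So a positive $g\lambda$ lies between $W^{-O(n)}$ and $W^{O(n)}$, and there are at most $E=O(n\log W)$ epochs.

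Split an epoch into at most $n$ stretches, according to the lowest vertex $u$ that is not ahead. In every iteration of a stretch except the last, $u$ is improvable and is not switched. These iterations form part of a run with parameter $s-1$ on the adag in which $u$ has only its current edge. The worst-case length $\tau_s$ therefore satisfies $\tau_s\le nE(\tau_{s-1}+1)$, with $\tau_{-1}=0$. Hence $\tau_s\le(2nE)^{s+1}$. ∎

## 4 Lower Bounds for Policy Improvement

### 4.1 A Counter in One Number

We first describe a system of gates. A *gate* $[z]$ with argument $z$ is either *on*, with output $z$, or *off*, with output $0$. It is *improvable* if it is on and $z<0$, or off and $z>0$. A *setting* specifies which gates are on.

Fix integers $s\ge1$ and $q\ge2$, and put
$$r=2q,\qquad \varepsilon=\frac1{100r^2},\qquad h_1=1,\qquad h_{j+1}=\varepsilon^{j+1}h_j .$$
There are levels $j=1,\dots,s+1$. Level $j$ has an input $a_j$ and a *chain* of $2r$ gates, which produces a digit $c_j$:
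$$u_{j,0}=(2r+1)a_j,\qquad u_{j,i}=[u_{j,i-1}-1]\quad(1\le i\le2r),\qquad c_j=\sum_{p=1}^r\frac{u_{j,2p}}{2r+1-2p}.$$
It also has $2r$ gates called *sensors*, which examine a remainder $T_j$. For $1\le p\le r$,
$$A_{j,p}=[T_j-(p-\tfrac34)h_j],\qquad B_{j,p}=[T_j-(p-\tfrac14)h_j],\qquad d_{j,p}=\frac{2(A_{j,p}-B_{j,p})}{h_j}.$$
Let $S_j=\sum_p(A_{j,p}+B_{j,p})$. The levels are linked by $T_1=x$, $a_1=1$ and
$$T_{j+1}=T_j-h_j\sum_pd_{j,p}-\varepsilon^jS_j,\qquad a_{j+1}=\sum_p(-1)^{p-1}d_{j,p}.$$
The only feedback is the equation
$$x=\sum_{j=1}^{s+1}\big(h_jc_j+\varepsilon^jS_j\big).\tag{2}$$
Section 4.2 shows that (2) has exactly one solution for each setting. All quantities are evaluated at that solution.

The chains write digits into $x$, and the sensors read them back. Chain $j+1$ fills while digit $j$ is odd and empties while it is even. The terms $\varepsilon^jS_j$ are there to make the system realizable with nonnegative probabilities.

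The following facts are immediate from the definitions.

* We have $d_{j,p}=1$ if both of its sensors are on, and $d_{j,p}=0$ if both are off.
* If $a_j=1$ and exactly the first $i$ gates of chain $j$ are on, then $c_j=\lfloor i/2\rfloor$. Gate $i+1$, if it exists, is then the one improvable gate of the chain.
* If $a_j=0$, every argument in chain $j$ is negative.
* A chain gate whose preceding gate is off has argument $-1$.

The next lemma says that a digit can be read whatever the later levels are doing.

**Lemma 4.1** *Suppose that $\sum_pd_{i,p}=c_i$ for all $i<j$, and that $c_j\in\{0,\dots,r\}$. Then the arguments of $A_{j,p}$ and $B_{j,p}$ are positive for $p\le c_j$ and negative for $p>c_j$.*

*Proof.* It suffices to prove that $D=|T_j-h_jc_j|$ is less than $h_j/4$. By (2) and the hypothesis,
$$T_j-h_jc_j=\sum_{i=j}^{s+1}\varepsilon^iS_i+\sum_{i=j}^{s}h_{i+1}c_{i+1}.$$
Put $U_i=|T_i|+rh_i$. Every sensor of level $i$ has an output of magnitude at most $U_i$. Therefore
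$$|S_i|\le2rU_i,\qquad \sum_p|d_{i,p}|\le4rU_i/h_i,\qquad U_{i+1}\le7rU_i .$$
Every output in chain $i+1$ has magnitude at most $(2r+1)|a_{i+1}|+2r\le14r^2U_i/h_i$. Hence
$$h_{i+1}|c_{i+1}|\le14r^3\varepsilon^{i+1}U_i\le r\varepsilon^iU_i.$$
Summing over $i$ gives
$$D\le3r\sum_{i\ge j}\varepsilon^i(7r)^{i-j}U_j\le4r\varepsilon U_j\le\frac{D+2rh_j}{25r}.$$
So $D\le2rh_j/(25r-1)<h_j/4$. ∎

### 4.2 The Counter as an Adag

The system has negative coefficients. We remove them by adding a baseline to each gate.

Let $y=-x$, $K_1=y$ and $L_1=0$. Let $\hat A_{j,p}$ equal $K_j$ when its gate is off, and $L_j-(p-\frac34)h_j$ when it is on. Define $\hat B_{j,p}$ in the same way, with $\frac14$ in place of $\frac34$. Set
$$K_{j+1}=(1-2r\varepsilon^j)K_j+(2+\varepsilon^j)\sum_p\hat A_{j,p},\qquad L_{j+1}=L_j+(2-\varepsilon^j)\sum_p\hat B_{j,p}.$$
By induction on $j$, for every setting and every $x$,
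$$T_j=L_j-K_j,\qquad \hat A_{j,p}=K_j+A_{j,p},\qquad \hat B_{j,p}=K_j+B_{j,p}.$$

For the chains, let $Q_1=0$, $\hat u_{1,0}=2r+1$ and $\kappa_j=2(2r+1)/h_j$. Set
$$Q_{j+1}=\kappa_j\Big(\sum_{p\text{ odd}}\hat B_{j,p}+\sum_{p\text{ even}}\hat A_{j,p}\Big),\qquad \hat u_{j+1,0}=\kappa_j\Big(\sum_{p\text{ odd}}\hat A_{j,p}+\sum_{p\text{ even}}\hat B_{j,p}\Big).$$
For $i\ge1$, let $\hat u_{j,i}$ equal $Q_j$ when its gate is off, and $\hat u_{j,i-1}-1$ when it is on. Then $\hat u_{j,i}=Q_j+u_{j,i}$.

Equation (2) now reads $Z=0$, where
$$Z=y+\sum_j\varepsilon^j\Big(\sum_p(\hat A_{j,p}+\hat B_{j,p})-2rK_j\Big)+\sum_jh_j\sum_p\frac{\hat u_{j,2p}-Q_j}{2r+1-2p}.$$
Expand each $K_j$ and $Q_j$ in terms of $y$ and the hatted sensors. In $K_j$, the coefficient of $y$ is at most $1$, and that of each sensor of an earlier level is at most $3$. So in $Z$ the coefficient of $y$ is at least $1-4r\varepsilon>0$. The coefficient of a sensor of level $i$ is at least
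$$\varepsilon^i-6r\sum_{j>i}\varepsilon^j-rh_{i+1}\kappa_i\ \ge\ \varepsilon^i(1-12r\varepsilon-6r^2\varepsilon)>0 .$$
Thus $Z$ is a positive combination of $y$, the hatted sensors and the gates $\hat u_{j,2p}$. We use this expression for $Z$ from now on.

List these quantities as *nodes* $z_0,\dots,z_N$ in the following order:

1. the node $y$;
2. for $j=1,\dots,s+1$, the nodes $K_j$, $L_j$ and the sensors of level $j$;
3. for $j=s+1,\dots,1$, the nodes $Q_j,\hat u_{j,0},\dots,\hat u_{j,2r}$;
4. the node $Z$.

The chains appear in *decreasing* order of level. Each node $z_k$ with $k\ge1$ has one expression, or two if it is a gate, of the form $c+\sum_{l<k}\alpha_lz_l$ with $\alpha_l\ge0$. These expressions have $O(sq)$ terms in total. For every setting, $Z$ is affine in $y$ with positive slope, so (2) has a unique solution.

Choose an integer $\Gamma$ that bounds each sum $\sum_l\alpha_l$, and such that every nonzero gate argument, under every setting, has magnitude in $[1/\Gamma,\Gamma]$. By Cramer's rule, $\log\Gamma$ can be taken polynomial in $s$ and $q$. Decreasing $\eta$ only enlarges the class of $\eta$-greedy runs, so we may assume that $\eta$ is a power of two. Put $\rho=\eta/(2\Gamma^2)$.

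Create a vertex for each node, with $z_0$ as the absorbing vertex and $z_N$ as $b$. An expression $c+\sum_l\alpha_lz_l$ of node $k$ becomes the edge
$$\rho^kc+\sum_{l<k}\rho^{k-l}\alpha_l\,G(l).$$
Its coefficients sum to at most $\rho\Gamma<1$. The result is an adag. Every policy is absorbed, because the edge of $b$ leads to vertex $0$ with positive probability.

Policies correspond to settings, and induction on $k$ gives $G(k)=\rho^kz_k$. The condition $G(b)=0$ is exactly (2). A gate at node $k$ is improvable exactly when its vertex is, and its gain is then $\rho^k$ times the magnitude of its argument. By the choice of $\rho$,
$$\gamma(v)<\eta\,\gamma(w)\quad\text{whenever $w$ precedes $v$ and both are improvable.}\tag{3}$$

Finally, split each edge with more than two successors into a sequence of two-way random branchings, using new vertices with one edge and no reward. This preserves all values and gains. It yields an MDP(3) adag with $O(sq)$ vertices and at most two edges per vertex. Its $\log W$ is polynomial in $s$, $q$ and $\log(2/\eta)$.

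### 4.3 Greedy and Postponing Algorithms

Fix a run on this adag that is either $\eta$-greedy or produced by $\mathrm{PI}_{s'}$ for some $s'\ge s$.

Call a chain gate *hidden* if its index is odd and the next gate is off. No chosen edge leads to a hidden gate. Switching it therefore changes only its own value, and $\Delta=\gamma$ for it.

**Lemma 4.2** *Let $j\le s$. Suppose each of chains $1,\dots,j$ has at most one improvable gate, and these gates are hidden. Then such a gate is switched only if it is the first improvable gate in the node order.*

*Proof.* If an improvable $w$ precedes a hidden improvable $v$, then (3) gives $\Delta(v)=\gamma(v)<\eta\gamma(w)\le\eta\Delta(w)$. So an $\eta$-greedy run does not switch $v$.

The gates in question are the last improvable gates in the node order, and there are at most $s$ of them. By (3) they have the smallest gains. So $\mathrm{PI}_{s'}$ switches one of them only if it has the largest gain of all. ∎

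Say that level $j$ *shows* $p$ if its gates that are on are exactly $u_{j,1},\dots,u_{j,2p}$ and the sensors $A_{j,i},B_{j,i}$ with $i\le p$. In that case $\sum_id_{j,i}=p$ and $a_{j+1}=p\bmod2$.

A policy is *$j$-ready* if every level before $j$ shows an odd number. Then $a_1=\dots=a_j=1$. By Lemma 4.1, no sensor of a level before $j$ is improvable. Each of chains $1,\dots,j-1$ has exactly one improvable gate, and that gate is hidden.

**Lemma 4.3** *Let $j\le s$. Suppose the current policy is $j$-ready and level $j$ shows $p<r$. Then, without changing any level before $j$, the run reaches in turn:*

*(a) a policy in which level $j$ shows $p$ and no gate of a later level is improvable;*

*(b) a policy in which level $j$ shows $p+1$ and, if $p$ is even and $j<s$, level $j+1$ shows $0$.*

*Proof.* While levels $1,\dots,j$ are unchanged, Lemma 4.1 shows that none of their sensors is improvable. Each of their chains has one improvable gate, which is hidden. All gates of later levels precede these chains in the node order. By Lemma 4.2, levels $1,\dots,j$ therefore stay unchanged as long as a later level has an improvable gate. The run is finite, so it reaches (a). If $p$ is even, then $a_{j+1}=0$, so chain $j+1$ is now entirely off.

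The first improvable gate is now $u_{j,2p+1}$, and Lemma 4.2 shows that it is switched alone. The only argument that changes is that of $u_{j,2p+2}$, which becomes the first improvable gate. By Lemma 4.2 for chains $1,\dots,j-1$, it too is switched alone. Now $c_j=p+1$.

Let $j'=j+1$ if $p$ is even and $j<s$, and let $j'=j$ otherwise. Let $F$ consist of chains $1,\dots,j'$ and the sensors of the levels before $j$. While $F$ is unchanged, the policy is $j$-ready, so no sensor in $F$ is improvable. Each chain in $F$ also has at most one improvable gate, which is hidden. For chain $j+1$ this holds whatever $a_{j+1}$ may be, because that chain is off.

By Lemma 4.2, $F$ stays unchanged as long as a sensor of level $j$ or $j'$ is improvable. When no such sensor remains, Lemma 4.1 implies that level $j$ shows $p+1$. If $j'=j+1$, then $c_{j+1}=0$, and a second application of Lemma 4.1 implies that level $j+1$ shows $0$. ∎

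**Theorem 4.4** *For all integers $s\ge1$ and $q\ge2$, and all $0<\eta\le1$, there is an MDP(3) adag with $O(sq)$ vertices, at most two edges per vertex, and $\log W$ polynomial in $s$, $q$ and $\log(2/\eta)$, with the following property. From a specified initial policy, every $\eta$-greedy run, and the run of every $\mathrm{PI}_{s'}$ with $s'\ge s$, takes at least $q^{s+1}$ iterations.*

*Proof.* We prove the following claim for $j=s,\dots,1$. From a $j$-ready policy in which level $j$ shows $0$, the run makes at least $q^{s+2-j}$ iterations without changing a level before $j$. In each case we apply Lemma 4.3 for $p=0,\dots,r-1$.

Let $j=s$, and let $p$ be even. Chain $s+1$ is entirely off at policy (a) for $p$. It is entirely on at policy (a) for $p+1$, since there its input is $1$ and none of its gates is improvable. The largest index of a gate that is on in this chain grows by at most one per iteration. So at least $2r$ iterations separate the two policies. There are $q$ even values of $p$, and $2rq\ge q^2$.

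Let $j<s$. For each of the $q$ even values of $p$, policy (b) is $(j+1)$-ready and level $j+1$ shows $0$. By induction, the next $q^{s+1-j}$ iterations leave levels $1,\dots,j$ unchanged, and Lemma 4.3 then applies again. This proves the claim.

The theorem is the case $j=1$, starting with every gate off. ∎

**Corollary 4.5** *On MDP(3) adags with $n$ vertices, at most two edges per vertex and numbers of polynomial length, the following hold.*

*(i) For each fixed $\eta$, there are instances on which every $\eta$-greedy run takes $2^{\Omega(n)}$ iterations.*

*(ii) For $1\le s\le cn$, $\mathrm{PI}_s$ can take $(cn/s)^{s+1}$ iterations, where $c>0$ is an absolute constant.*

*(iii) $\mathrm{PI}_{s(n)}$ takes a number of iterations polynomial in $n$ and $\log W$ if and only if $s(n)$ is bounded.*

*Proof.* For (i) take $q=2$ and $s=\Theta(n)$. For (ii) take $q=\Theta(n/s)$. In both cases, pad with vertices that lead directly to vertex $0$. For (iii), use Theorem 3.2 if $s(n)$ is bounded. Otherwise use Theorem 4.4 with $s=\min(s(n),\lfloor\sqrt n\rfloor)$ and $q=\Theta(n/s)$. ∎

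By (3), the bound in (i) also holds for the rule that always switches the lowest improvable vertex. On an acyclic graph, this rule is backward induction and needs at most $n$ switches.

### 4.4 Policy Iteration

We now turn to PI itself. The idea is to make it wait for a lane of length $\Theta(n)$ to refill each time it has gained $O(\log n)$ bits of precision. The notation of this subsection is independent of that of the counter.

Fix integers $M\ge4$ and $H\ge1$, and put $\theta=1/(4M)$ and $N=MH$. We write edges as expressions in offsets, using $-x=G(0)$. We first allow long numbers and shorten them afterwards.

A *source* $w_0$ has the edges
$$\sigma_i=\theta^i\big((i+1)M+\tfrac12-x\big),\qquad1\le i\le N.$$
Each *lane* vertex $w_l$, for $1\le l\le M-3$, has an on-edge $G(w_{l-1})$ and an off-edge $-\theta^{3N}x$.

For $t=iM+k$ with $1\le i\le N$ and $0\le k<M$, define an edge of *stage* $i$ by
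$$e_t=\begin{cases}\theta^{3i+k}(t+1-x),&k=0,1\quad\text{(a direct edge)},\\[2pt] \theta^{2i+2}\big(G(w_{k-2})-\theta^i(M-k-\tfrac12)\big),&k\ge2\quad\text{(a lane edge)}.\end{cases}$$
When $G(w_{k-2})=\sigma_i$, the lane edge equals $\theta^{3i+2}(t+1-x)$.

These edges belong to *selectors* $b_1=b,b_2,\dots,b_M$. Selector $b_j$ owns the edges of stages $(j-1)H+1,\dots,jH$, each divided by $\theta^{2(j-1)H}$. For $j<M$ it also has a *passing* edge $\theta^{2H}G(b_{j+1})$. Up to a common positive factor, $b_j$ thus compares its own edges $e_t$ with one edge of a later selector.

This graph is an adag. Every policy is absorbed, since each choice of edges gives $b$ a positive probability of reaching vertex $0$.

**Lemma 4.6** *From a suitable initial policy, the values of $b$ under PI begin with $M+2,M+3,\dots,(N+1)M$.*

*Proof.* Index the policies by times $t\ge M+2$. We maintain two invariants, and choose the initial policy to satisfy them.

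1. If $t=iM+2+l$ with $0\le l<M$, the source uses $\sigma_i$, and exactly the lane vertices of index at most $l$ are on.
2. The owner of $e_{t-1}$ uses that edge, and all earlier selectors pass.

Together they make $G(b)$ a positive multiple of $t-x$, so $x=t$.

Consider the first invariant. At integers $x\in[iM+1,(i+1)M]$ we have $\sigma_i\ge\theta^i/2$. Earlier source edges are negative there, and later ones are less than $2M\theta^{i+1}=\theta^i/2$. So the source chooses $\sigma_i$.

While the source offset is positive, the only improvable lane vertex is the first one that is off, if there is one. At time $(i+1)M+1$ the source offset is $-\theta^i/2<-\theta^{3N}x$. The whole lane then switches off, in the same iteration in which the source changes its edge. This preserves the first invariant.

For the second invariant, write $t=iM+k<(N+1)M$ with $0\le k<M$. The edge $e_t$ has value $\theta^{3i+\min(k,2)}$, and all source and lane offsets are at most $\theta^{i-1}/2$. The other edges compare with $e_t$ as follows.

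* An earlier direct edge $e_{t'}$, or an earlier lane edge $e_{t'}$ of stage $i$, is a positive multiple of $t'+1-t\le0$. A lane edge of an earlier stage is also nonpositive, because it subtracts at least $\theta^{i-1}/2$ from the offset.
* In a stage $i'>i$, direct edges have value at most $\theta^{3i'}(i'-i+1)M\le\theta^{3i+2}/2$. Lane edges have value at most $\theta^{3i+3}/2$.
* If $k\ge1$, the later edges of stage $i$ use negative offsets and are negative. If $k=0$, they have value at most $2\theta^{3i+1}$.

So $e_t$ is the unique best edge, and its owner chooses it. The selectors before the owner of $e_{t-1}$ have offset zero and no positive edge, so they keep passing. This preserves the second invariant if $e_{t-1}$ and $e_t$ have the same owner.

Otherwise $t=iM$, and $e_t$ is the first edge of the next selector. At time $t-1$ its value was $2\theta^{3i}$. The source and lane offsets were then at most $\frac32\theta^{i-1}$, so every later edge had value at most $3\theta^{3i+1}$. Its owner therefore already uses $e_t$ at time $t$, and has positive offset. Hence the owner of $e_{t-1}$ switches to its passing edge, as required. ∎

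**Theorem 4.7** *For all sufficiently large $n$ and all $W\ge n^7$, there is an adag with at most $n$ vertices, at most three successors per edge, and integers bounded by $W$, on which PI takes $\Omega(n^2\log W/\log n)$ iterations. It has $O(n^2\log W/\log n)$ edges.*

*Proof.* It remains to shorten the numbers. Put $\Lambda=(N+2)M$. Add three paths of vertices with one edge each, whose offsets are
$$-\theta^{jH}x,\qquad \theta^{jH}\Lambda,\qquad -\theta^{jH}\Lambda\qquad(0\le j\le3M+1).$$
The paths start with the expressions $G(0)$, $\Lambda$ and $-\Lambda$. Each further vertex has $\theta^H$ times the previous offset as its expression.

In the source, lane and selector edges, every term in $x$ has the form $-\theta^mx$. Every constant has the form $\theta^mz$, where $2z$ is an integer and $|z|\le\Lambda$. In both cases $1\le m\le3N+2$.

Write $m=jH+m'$ with $1\le m'\le H$. Replace the term by a transition to vertex $j$ of the appropriate path, with probability $\theta^{m'}$ or $\theta^{m'}|z|/\Lambda$ respectively. This changes no offset or gain.

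Each edge now has at most two successors besides $b$. When it has two, each has probability at most $\theta$. All integers are at most $2\Lambda(4M)^{2H+2}\le(4M)^{7H}$, and there are at most $12M$ vertices.

Take $M=\lfloor n/12\rfloor$ and $H=\lfloor\log W/(7\log n)\rfloor$. There are $O(M^2H)$ edges, and Lemma 4.6 gives at least $M^2H-2$ iterations. ∎

## 5 Summary and Discussion

On acyclic MDPs, any reasonably greedy choice of switches is efficient. One bottleneck ends this. The Newton analysis depends on the lowest lagging vertex being switched soon, however small its gain. It survives a bounded number of postponed switches, and our counter shows that each additional one can cost another polynomial factor. For PI itself, Madani's iteration bound is tight up to a factor $O(\log n)$ when $W\ge n^7$.

Three questions remain. We have not closed that logarithmic gap, and our instances for PI have many edges, so a better bound may hold when the number of edges is linear. The bounds for $\mathrm{PI}_s$ have the same exponent but different bases. Finally, the steepest edge rule need not be $\eta$-greedy, and we do not know whether it is polynomial on adags.
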